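# The Price of Plug-and-Play: Tight Stage Bounds for Upgrading a Team under Per-State KL Trust Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Agent Tuning (SAT) upgrades a team member by projecting a stronger model into a per-state KL trust region around the incumbent and then resuming training. Its guarantees concern one stage at a time and leave open how many stages an upgrade takes. We determine the worst-case number, up to constant factors, for stationary product policies in finite MDPs with large effective horizon $H$, $n\le\frac12H^{1/52}$ agents and radius $\delta\le1/8$.

We construct an upgrade in which each of $n$ successive swaps strictly improves the team, raising the normalized return from about $1/2$ to about $1$. Yet every sequence of $o(n\log H/\sqrt\delta)$ trust-region stages either gains only $o(1)$ or passes through a team of return $o(1)$. This holds even for a scheduler that knows the MDP and updates all agents in every stage.

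Conversely, suppose no successive swap lowers the return and each new agent is within per-state KL divergence $H$ of the old one. Given exact occupancies, $O(n\log H/\sqrt\delta)$ stages then suffice, and the return never falls by more than $1/H$. For turn-taking teams the answer is $\Theta(\log H/\sqrt\delta)$. Enforcing the trust region only at a fixed quantile of visited states removes the dependence on the horizon.

## 1 Introduction

A practical attraction of multi-agent LLM systems is that members can be replaced as better models appear. Xie, Xu, Fan and Liu [1] formalize this in SAT. The team is a product policy, and in each stage every agent moves by at most $\delta$ in KL divergence at every state. A new model enters through a Stage-0 projection into such a region, so the improvement certificates continue to apply. For small $\delta$, however, the projected agent behaves almost exactly like the old one. This raises a question: *How many trust-region stages does it take to obtain the benefit of an upgrade without damaging the team along the way?*

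Each requirement is cheap on its own. If the swaps improve the team, performing them outright never lowers the return. If damage is allowed, all agents can move in parallel and finish in $O(1/\sqrt\delta)$ stages, apart from an iterated logarithm (Lemma 5.1). One might hope that a sharper certificate, a better projection or a better update order would meet both requirements at a similar cost.

We show that this is impossible. Together, the two requirements cost a factor $n\log H$, where $H=1/(1-\gamma)$. The lower bound concerns all sequences of policies, so it applies to every surrogate, optimizer and alignment rule that respects the trust region. Our contributions are as follows.

- **Lower bound.** For large $H$, $n\le\frac12H^{1/52}$ and $\delta\le1/8$, a constant gain can require $\Omega(n\log H/\sqrt\delta)$ stages unless the return collapses almost to zero. The example has binary actions and at most two active agents per state (Sec. 4).
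- **Matching schedule.** The bound is attained, with drops of at most $1/H$, whenever no successive swap lowers the return and the new agents are within per-state KL divergence $H$ of the old ones. For turn-taking teams the factor $n$ disappears (Sec. 5).
- **Quantile monitoring.** If the constraint may fail on an $\alpha$-fraction of visited states, $\log(1/\alpha)$ replaces $\log H$. This is tight in the range of small $\alpha$ given in Corollary 4.3.

## 2 Related Work

**Monotonic improvement and agent replacement.** Conservative policy iteration [2] and TRPO [3] bound the effect of one small update. HATRPO [4] and SAT [1] extend such bounds to sequential team updates. TeamTR [5, Prop. 3.8] shows that certified training can resume after a replacement, and notes that the replacement itself is not certified. We bound the length of the whole transition.

**Improvement paths.** Müller and Montúfar [6, Thm. 66] and Zeng, Doan and Romberg [7] interpolate occupancy measures to prove that superlevel sets of the return are connected. These are the closest results to ours. Our upper bound truncates and discretizes their path. Our main contribution is that no other path is shorter in the worst case by more than a constant factor, even if it may lose almost all of the return. Mixing whole episodes, as in Huang et al. [8], is also safe, but leaves the class of stationary policies.

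**Iteration lower bounds.** Lower bounds are known for policy mirror descent [9], natural policy gradient with a constant step size [10] and Howard's policy iteration [11]. They can be much larger than ours, but each depends on the update rule. We know of no earlier horizon-dependent bound covering every sequence of per-state trust-region updates in a known MDP, even for one agent.

**Ratchets and reconfiguration.** Our construction borrows three ideas. Chains that must be repaired from the far end are standard hard instances [2]. Parrondo's games show that mixing two strategies can reverse the drift of a random walk [12]. Components that can switch only when nothing depends on them appear in constraint logic [13]. Loop-free rerouting of networks [14] is a discrete analogue of our question. We combine these ideas to defeat all fast randomized schedules, including those that treat every state differently.

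## 3 Preliminaries

**Environment and policies.** We use SAT's masked-activation model with finitely many states and actions, a fixed initial distribution and rewards in $[0,1]$. At state $s$ the agents in $\mathcal I(s)$ act. A *team* is a stationary product policy
$$\pi(a\mid s)=\prod_{j\in\mathcal I(s)}\pi^{(j)}(a_j\mid s).$$
The MDP is *turn-taking* if $|\mathcal I(s)|\le1$ for all $s$. Let $d^\pi$ be the normalized discounted state occupancy and $J(\pi)=\mathbb E_{s\sim d^\pi,a\sim\pi}\,r(s,a)\in[0,1]$. This is SAT's return divided by $H=1/(1-\gamma)$.

**Trust regions and runs.** A sequence of teams $\pi_0,\dots,\pi_K$ is a *$\delta$-run* with $K$ stages if
$$D_{\rm KL}\big(\pi_k^{(j)}(\cdot\mid s)\,\big\|\,\pi_{k-1}^{(j)}(\cdot\mid s)\big)\le\delta\tag{1}$$
for all $k$, all $s$ and all $j\in\mathcal I(s)$. A Stage-0 projection of radius $\delta$ counts as one stage, as does a full sweep over the agents. Only the teams at the ends of stages are evaluated.

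In a *$(\delta,\alpha)$-run*, (1) may fail, for each $k$ and $j$, on a set of states of $d^{\pi_{k-1}}$-measure at most $\alpha$. This is the population version of the quantile test in SAT's Algorithm 1. Every $\delta$-run is a $(\delta,0)$-run. A run is *$\varepsilon$-monotone* if $J(\pi_{k'})\ge J(\pi_k)-\varepsilon$ whenever $k\le k'$.

**Upgrades.** An *upgrade* is a pair of teams $(\pi_{\rm old},\pi_{\rm new})$. Let $\hat\pi^i$ use the new versions of agents $1,\dots,i$ and the old versions of the others. The upgrade is *improving* if $J(\hat\pi^0)\le\dots\le J(\hat\pi^n)$. Its *size*, assumed finite, is
$$D=\max\Big\{1,\ \max_{s,\ j\in\mathcal I(s)}D_{\rm KL}\big(\pi^{(j)}_{\rm new}(\cdot\mid s)\,\big\|\,\pi^{(j)}_{\rm old}(\cdot\mid s)\big)\Big\}.$$
We write $\log^*D$ for the number of applications of $\ln$ needed to bring $D$ to at most $1$.

**Standard tools.** By Pinsker's inequality, (1) changes each action probability by at most $\sqrt{\delta/2}$. Since action values lie in $[0,H]$, the performance difference lemma [2] gives
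$$|J(\rho)-J(\pi)|\le H\,\mathbb E_{s\sim d^\pi}D_{\rm TV}\big(\rho(\cdot\mid s),\pi(\cdot\mid s)\big).\tag{2}$$
State-action occupancy measures form a convex set. Each is generated by any stationary policy that equals its conditional action distribution at every state of positive mass [15, Sec. 6.9].

## 4 Theoretical Framework

### 4.1 Main Theoretical Guarantees

**Theorem 4.1 (Fast upgrades collapse).** Let $R\ge2^9$ be a power of two, $1\le n\le R$ and $H\ge R^{52}$. There is an $n$-agent MDP with horizon $H$, binary actions and at most two active agents per state, together with an upgrade of size $D\le52\ln R$, such that:

1. $J(\hat\pi^0)<\dots<J(\hat\pi^n)$, with $|J(\pi_{\rm old})-\frac12|\le R^{-3}$ and $J(\pi_{\rm new})\ge1-R^{-3}$.
2. Let $0<\delta\le1/8$ and $0\le\alpha\le R^{-52}$. Every $(\delta,\alpha)$-run from $\pi_{\rm old}$ with $\min_kJ(\pi_k)\ge1/R$ and $J(\pi_K)\ge\frac12+\frac2R$ has
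$$K\ \ge\ \frac{n\ln(R/2)}{6\sqrt\delta}.$$

The run need not end at $\pi_{\rm new}$, and its agents may use arbitrary action distributions.

**Theorem 4.2 (Safe schedules).** Let $\delta,\varepsilon,\alpha\in(0,1]$. Consider an upgrade of size $D$ with $J(\pi_{\rm old})\le J(\pi_{\rm new})$ that changes at most one active agent at each state. Then $\pi_{\rm old}$ is joined to $\pi_{\rm new}$ by:

- **(a)** an $\varepsilon$-monotone $\delta$-run with at most $\dfrac{\ln(2H/\varepsilon)}{\sqrt{2\delta}}+\dfrac{12}{\sqrt\delta}+2\log^*D+7$ stages;
- **(b)** a $0$-monotone $(\delta,\alpha)$-run with at most $\dfrac{\ln(D/(\alpha\delta))}{\sqrt{2\delta}}+3$ stages.

For an arbitrary improving upgrade of size $D$, both statements hold with $n$ times as many stages.

**Corollary 4.3 (Stage complexity).** Let $0<\delta\le1/8$. All implied constants below are absolute.

1. Suppose $H\ge2^{468}$, $n\le\frac12H^{1/52}$ and $1/H\le\varepsilon\le0.49$. Over improving upgrades of size at most $H$, the worst-case length of the shortest $\varepsilon$-monotone $\delta$-run from $\pi_{\rm old}$ to $\pi_{\rm new}$ is $\Theta(n\ln H/\sqrt\delta)$. For turn-taking MDPs it is $\Theta(\ln H/\sqrt\delta)$.
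2. Suppose $1/H\le\alpha\le\min\{\delta,2^{-468}\}$, $n\le\frac12\alpha^{-1/52}$ and $0\le\varepsilon\le0.49$. Over improving upgrades of size at most $1/\alpha$, the corresponding length for $(\delta,\alpha)$-runs is $\Theta(n\ln(1/\alpha)/\sqrt\delta)$.

*Proof.* Theorem 4.2 gives the upper bounds. For the lower bounds, apply Theorem 4.1 with $R$ the largest power of two not exceeding $H^{1/52}$ or $\alpha^{-1/52}$, respectively. An $\varepsilon$-monotone run keeps $J\ge\frac12-R^{-3}-0.49>1/R$. For turn-taking MDPs, use the one-agent instance and leave the other agents inactive. ∎

**Remark (High-level interpretation).** The proof has three parts. A chain of $\log_2R$ decisions incurs a tiny loss if it is switched too quickly (Lemma 4.5). Many copies of the chain set the drift of a random walk, which turns a tiny average loss into an almost impassable barrier (Lemma 4.6). Finally, states shared by two agents force the run to pass near every $\hat\pi^i$, so the $n$ delays add up (Lemma 4.8).

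### 4.2 The Hard Upgrade: Definition and Returns

It suffices to treat $H=R^{52}$. For a larger horizon, replace the transition kernel $P$ by $(1-\lambda)I+\lambda P$, where $\lambda=(R^{52}-1)/(H-1)$. With $\gamma_0=1-R^{-52}$, every team satisfies
$$(1-\gamma)\big(I-\gamma((1-\lambda)I+\lambda P^\pi)\big)^{-1}=(1-\gamma_0)(I-\gamma_0P^\pi)^{-1},$$
so occupancies and returns are unchanged.

**Parameters.** Write $R=2^m$ and set
$$N=R^3,\qquad \eta=R^{-10},\qquad \xi=R^{-13},\qquad \sigma=R^{-26},$$
$$Z=\sum_{\ell=1}^m4^\ell,\qquad \mu_\ell=\frac{4^\ell}Z,\qquad \bar c=\sum_{\ell=1}^m\mu_\ell2^{-\ell}.$$
Then $R^2\le Z\le\frac43R^2$ and $\bar c\le2/R$.

**States and transitions.** There is a line of *sites* $y=1,\dots,nN$. Agent $j(y)=\lceil y/N\rceil$ owns site $y$, and $Y_j$ is the set of sites owned by $j$. Each site has a *hub* and $m$ *levels*. The process starts at hub $1$. By convention, hub $0$ means hub $1$, and hub $nN+1$ means a state called *top*. Actions are $0$ and $1$.

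- **Hub $y$.** Nobody acts. Move to level $(y,\ell)$ with probability $\mu_\ell$.
- **Level $(y,\ell)$.** Agent $j(y)$ plays $a$. With probability $\eta$ an *inspection* draws $i$ uniformly from $\{1,\dots,n\}$, and diverts the process to $z_i$ if $a\ne\mathbf 1\{j(y)\le i\}$. If the process is not diverted:
  - If $a=1$ and $\ell>1$, move to $(y,\ell-1)$.
  - Otherwise define the *cost* $c=(1-a)2^{-\ell}$. *Ascend* to hub $y+1$ with probability $(1+\bar c-c)/2$, and *descend* to hub $y-1$ with the remaining probability.
- **Lock $z_i$, $i<n$.** Agents $i$ and $i+1$ act. Move to *lose* with probability $1$ if they disagree, $\sigma$ if both play $0$, and $0$ if both play $1$. Otherwise move to hub $1$.
- **Lock $z_n$.** Nobody acts. Move to *lose* with probability $\sigma$, and otherwise to hub $1$.
- **Top.** Agent $n$ acts. Action $0$ leads with probability $\xi$ to a uniformly chosen payout state $g_1,\dots,g_n$. Action $1$ leads with probability $\sigma\xi$ to *win*. Otherwise move to hub $1$.
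- **Payout $g_j$.** Agent $j$ plays $a$. Move to *win* with probability $\frac12+\frac aR$, and otherwise to *lose*.

The states *win* and *lose* are absorbing. The reward is $1$ at *win* and $0$ elsewhere.

Every old agent plays $1$ with probability $1/H$ wherever it acts, and every new agent does so with probability $1-1/H$. Hence $D\le\ln H=52\ln R$.

We interpret discounting as stopping the process with probability $1/H$ before each transition. Then $v(s)=Hd^\pi(s)$ is the expected number of visits to $s$, and $J(\pi)$ is the probability of reaching *win*. A *round* is one passage through a site, starting at its hub. It takes at most $m+1\le R/2$ steps. An *uninterrupted* round is one with stopping and inspections switched off.

**Lemma 4.4 (Every swap helps).** Let $b_i=\frac12+\frac i{nR}$ for $0\le i<n$, and let $b_n=1$. Then $|J(\hat\pi^i)-b_i|\le R^{-3}$.

*Proof.* Consider an ideal process in which agent $j$ always plays $\mathbf 1\{j\le i\}$, there is no stopping, and the probability-$\sigma$ losses at locks are removed. It never enters $z_i$ (when $i\ge1$), and no agents disagree at any other lock. So it never loses at a lock.

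An uninterrupted round ascends with probability $1/2$ if the owner always plays $0$, and $(1+\bar c)/2$ if it always plays $1$. The expected number $e_y$ of such rounds needed to get from hub $y$ to hub $y+1$ therefore satisfies $e_1\le2$ and $e_y\le2+e_{y-1}$. An uninterrupted climb to the top thus takes at most $nN(nN+1)R/2\le R^9$ steps in expectation. Inspections divert it with probability at most $\eta R^9\le1/2$.

Split the ideal process into independent attempts, each ending with one step from a lock or from the top. An attempt has expected length at most $R^9+1$. It is the last attempt with probability at least $\xi/2$ if $i<n$, and at least $\sigma\xi/2$ if $i=n$. By Wald's identity, the expected absorption time is at most $3R^{22}$ and $3R^{48}$, respectively. The ideal process wins with probability $b_i$.

Couple the actual process to the ideal one. For $i<n$, they separate at a given step with probability at most $3/H+\sigma\le2\sigma$, which accounts for stopping, two agents' deviations and a loss at a lock. For $i=n$, the ideal process meets only locks where both agents play $1$, so the bound is $3/H$. In either case they separate before absorption with probability at most $9R^{-4}\le R^{-3}$. ∎

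Consecutive values $b_i$ differ by at least $R^{-2}>2R^{-3}$. This proves part 1 of Theorem 4.1.

### 4.3 A Speed Limit for Each Agent

Fix any team, and let $w_{y,\ell}$ be its probability of action $1$ at $(y,\ell)$. Let $p_y$ be the probability that an uninterrupted round at $y$ ascends, and put $f_y=Z(2p_y-1)$. Call the team *viable* if $J\ge1/R$.

Let $T=v(\text{top})$. Every win passes through the top, and at most one payout state is ever visited. Therefore
$$J\le\xi T,\qquad J\le\tfrac12+\tfrac1R+\sigma\xi T.\tag{3}$$

**Lemma 4.5 (Drift at one site).** For every site $y$,
$$f_y\le2+3\sum_{\ell=1}^m2^\ell w_{y,\ell}^2-\sum_{\ell=1}^m2^\ell w_{y,\ell}.$$

*Proof.* Drop the index $y$. In an uninterrupted round, the expected cost from level $\ell$ satisfies $G_\ell=(1-w_\ell)2^{-\ell}+w_\ell G_{\ell-1}$, with $G_0=0$. Put $u_\ell=1-2^\ell G_\ell$ and $w_0=1$. Then
$$u_\ell=w_\ell(2u_{\ell-1}-1),\qquad f=Z\Big(\bar c-\sum_{\ell=1}^m\mu_\ell G_\ell\Big)=\sum_{\ell=1}^m2^\ell u_\ell .$$
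Costs are nonnegative, so every $u_\ell\le1$. The recursion then gives $u_\ell\le w_\ell$, and hence
$$u_\ell\le2w_\ell w_{\ell-1}-w_\ell\le w_\ell^2+w_{\ell-1}^2-w_\ell .$$
Multiply by $2^\ell$ and sum, using $\sum_{\ell=1}^m2^\ell w_{\ell-1}^2\le2+2\sum_{\ell=1}^m2^\ell w_\ell^2$. ∎

**Lemma 4.6 (Negative drift causes collapse).** Every viable team satisfies $\frac1N\sum_{y\in Y_j}f_y\ge-1$ for every agent $j$.

*Proof.* Let $A_y$ and $B_y$ be the expected numbers of ascents and descents from site $y$. Couple each actual round to an uninterrupted one. The stopping and inspection coins are independent of the uninterrupted round. With probability at least $\kappa=(\gamma(1-\eta))^{m+1}$, none of them fires. Thus
$$A_y\le p_yv(\text{hub }y),\qquad B_y\ge\kappa(1-p_y)v(\text{hub }y).$$
For $y\ge2$, the set consisting of the sites $y,y+1,\dots$ and the top can be entered only by an ascent from $y-1$. Every descent from $y$ leaves this set, so $B_y\le A_{y-1}$.

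Write $Y_j=\{y_0,\dots,y_1\}$. Each visit to the top requires a fresh ascent from $y_1$, and $B_{y_0}\le H$. Chaining the inequalities gives
$$T\le A_{y_1}\le H\kappa^{-N}\prod_{y\in Y_j}\frac{p_y}{1-p_y}.$$
Here $\kappa^N\ge1-N(m+1)(\eta+1/H)\ge1/2$.

The number $x=f_y/Z=2p_y-1$ lies in $[-\frac12,\frac2R]$. We have $\ln\frac{1+x}{1-x}\le2x$ for $x\le0$, and $\ln\frac{1+x}{1-x}\le2x+x^3$ for $0\le x\le\frac12$. Since $(2/R)^3\le1/Z$, in both cases
$$\ln\frac{p_y}{1-p_y}\le\frac{2f_y+1}Z.$$
If $\sum_{y\in Y_j}f_y<-N$, it follows that $T\le2He^{-N/Z}\le2R^{52}e^{-3R/4}$. By (3), $J\le2R^{39}e^{-3R/4}$, which is less than $1/R$ for $R\ge2^9$. ∎

We measure the progress of agent $j$ by the potential
$$\Phi_j=1+\frac1N\sum_{y\in Y_j}\sum_{\ell=1}^m2^\ell w_{y,\ell}^2 .$$

**Lemma 4.7 (Single-stage speed limit).** Let $\delta\le1/8$. Suppose two viable teams satisfy $|w_{y,\ell}-w'_{y,\ell}|\le\beta:=\sqrt{\delta/2}$ for all $y,\ell$. Then $|\ln\Phi_j-\ln\Phi'_j|\le6\sqrt\delta$ for every $j$.

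*Proof.* Put $\Psi_j=\frac1N\sum_{y\in Y_j}\sum_\ell2^\ell w_{y,\ell}$. Lemmas 4.5 and 4.6 give $-1\le2+3(\Phi_j-1)-\Psi_j$, that is, $\Psi_j\le3\Phi_j$. The same holds for the second team. Since $|w^2-w'^2|\le\beta(w+w')$,
$$|\Phi_j-\Phi_j'|\le\beta(\Psi_j+\Psi_j')\le3\beta(\Phi_j+\Phi_j').$$
Therefore $|\ln\Phi_j-\ln\Phi_j'|\le\ln\frac{1+3\beta}{1-3\beta}$. This function of $\beta$ is convex on $[0,\frac14]$ and vanishes at $0$. It is thus at most $4\beta\ln7\le6\sqrt\delta$. ∎

### 4.4 From One Agent to the Whole Team

For $0\le i\le n$, define
$$E_i=\sum_{y=1}^{nN}\sum_{\ell=1}^m\mu_\ell\,\big|w_{y,\ell}-\mathbf 1\{j(y)\le i\}\big|.$$
This is small when the team behaves like $\hat\pi^i$ along the line. For $i\ge1$, let $\phi_i$ be the team's transition probability from $z_i$ to *lose*. For $1\le i<n$, let $x_i$ be the probability that agent $i$ plays $1$ at $z_i$.

**Lemma 4.8 (Locks).** Every viable team satisfies the following.

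1. Every level state has $d^\pi(y,\ell)>1/H$.
2. For $i\ge1$, if $\phi_i\ge1/4$ or $d^\pi(z_i)\le1/H$, then $E_i\le1$.
3. If $J\ge\frac12+\frac2R$, then $E_n\le1$ and $x_i\ge1/2$ for all $1\le i<n$.

*Proof.* By (3), $T\ge R^{12}$. Each visit to the top requires a fresh visit to every hub, so $v(y,\ell)\ge\gamma\mu_\ell T>1$. This proves part 1.

Summing the diversions to $z_i$ over all level states gives
$$\gamma v(z_i)\ \ge\ \gamma^3\frac\eta n\,TE_i\ \ge\ \frac{TE_i}{2R^{11}}.\tag{4}$$
The probability of losing through $z_i$ is $\gamma v(z_i)\phi_i$, which is at most $1$. Hence
$$\phi_iE_i\le2R^{11}/T.\tag{5}$$
If $\phi_i\ge1/4$, then (5) gives $E_i\le8/R$. If $d^\pi(z_i)\le1/H$, then $v(z_i)\le1$ and (4) gives $E_i\le2/R$. This proves part 2.

For part 3, (3) gives $T\ge R^{12}/\sigma$, so $\phi_iE_i\le2\sigma/R$ for every $i\ge1$. As $\phi_n=\sigma$, we get $E_n\le2/R$. For $1\le i<n$, the sites of agent $n$ contribute exactly $N$ to $E_i+E_n$, so $E_i\ge1$. Consequently $\sigma(1-x_i)\le\phi_i\le2\sigma/R$. ∎

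*Proof of Theorem 4.1, part 2.* All teams in the run are viable. Since $\alpha\le1/H$, constraint (1) holds at every state whose occupancy under $\pi_{k-1}$ exceeds $1/H$. By Lemma 4.8(1), this includes every level state. So Lemma 4.7 applies at every stage.

*Step 1: for each $i\in\{0,\dots,n\}$ there is a time $k_i$ with $E_i(\pi_{k_i})\le1$.* Take $k_0=0$, since $E_0(\pi_{\rm old})=nN/H\le1$. Take $k_n=K$, by Lemma 4.8(3).

For $0<i<n$, the probability $x_i$ starts at $1/H$ and ends at $1/2$ or more. Let $k\ge1$ be the first time at which $x_i\ge1/4$.

- If $d^{\pi_{k-1}}(z_i)\le1/H$, take $k_i=k-1$.
- Otherwise (1) holds at $z_i$, so $\frac14\le x_i\le\frac14+\sqrt{\delta/2}\le\frac12$ at time $k$. Whatever agent $i+1$ does, the two agents disagree with probability at least $\min\{x_i,1-x_i\}\ge1/4$. Take $k_i=k$.

In both cases Lemma 4.8(2) gives $E_i(\pi_{k_i})\le1$.

*Step 2: these times are far apart.* Let $i<i'$ and $j=i+1$. At time $k_i$, using $2^\ell w^2\le4^\ell w$,
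$$\Phi_j\le1+\frac ZNE_i\le2 .$$
At time $k_{i'}$ we have $\sum_{y\in Y_j}(1-w_{y,m})\le E_{i'}/\mu_m\le4/3$. Using $w^2\ge1-2(1-w)$,
$$\Phi_j\ge1+R\Big(1-\frac8{3N}\Big)\ge R .$$
Lemma 4.7 now gives $|k_i-k_{i'}|\ge\ln(R/2)/(6\sqrt\delta)$.

The interval $[0,K]$ contains $n+1$ times with this pairwise separation, so $K\ge n\ln(R/2)/(6\sqrt\delta)$. ∎

**Structural properties.** The proof uses (1) only through Pinsker's inequality. It therefore also covers the reverse KL direction and total-variation radius $\sqrt{\delta/2}$. If stage $k$ has its own radius $\delta_k\le1/8$, the same argument gives $\sum_k\sqrt{\delta_k}\ge\frac n6\ln(R/2)$. SAT's occupancy-shift penalty is proportional to a sum of square roots of radii, so this also limits how far its certificates can be tightened by shrinking the radii.

## 5 Algorithm

The schedule follows the occupancy interpolation of [6, 7]. That path can move arbitrarily fast at rarely visited states, so we cut off its two ends and replace them with straight segments.

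**Lemma 5.1 (Straight segments).** For $0<\delta\le1\le D$ there are numbers $0=\theta_0<\dots<\theta_S=1$, with $S\le6/\sqrt\delta+\log^*D+3$, that have the following property. Whenever $D_{\rm KL}(Q\|P)\le D$, the mixtures $P_k=(1-\theta_k)P+\theta_kQ$ satisfy $D_{\rm KL}(P_k\|P_{k-1})\le\delta$.

*Proof.* Take $\theta_1=\delta/D$, which is allowed by convexity. By data processing, a later step from $\theta$ to $\theta'>\theta$ has divergence at most the binary divergence
$$\mathrm{kl}(\theta'\|\theta)\le\min\Big\{\theta'\ln\frac{\theta'}\theta,\ \frac{(\theta'-\theta)^2}{\theta(1-\theta)}\Big\}.$$
For $b>1$, the first bound permits a step from $\delta/b$ to $\delta/\max\{1,\ln b\}$. We reach $\theta=\delta$ after $\log^*D$ such steps.

From there, the second bound permits $\theta'=\min\{1,\theta+\sqrt{\delta\theta(1-\theta)}\}$. While $\theta\le1/2$ we have $\theta'\le2\theta$, so $\sqrt\theta$ grows by at least $\sqrt{\delta/2}/(1+\sqrt2)\ge\sqrt\delta/4$ per step. Afterwards $\sqrt{1-\theta}$ falls by at least $\sqrt{\delta/8}$ in every step but the last. Each of these two phases takes at most $3/\sqrt\delta+1$ steps. ∎

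**The interpolating teams.** Write $\pi=\pi_{\rm old}$ and $\pi'=\pi_{\rm new}$, with state occupancies $d$ and $d'$. For $x>0$ define
$$w_x(s)=\frac{x\,d'(s)}{d(s)+x\,d'(s)},\qquad \rho_x(\cdot\mid s)=(1-w_x(s))\,\pi(\cdot\mid s)+w_x(s)\,\pi'(\cdot\mid s),$$
with $w_x(s)=0$ if $d(s)=d'(s)=0$. At most one factor changes at each state, so every statewise mixture of $\pi$ and $\pi'$ is a product policy.

**Algorithm 1 (Safe upgrade).**

1. Set $X=2H/\varepsilon$ in case (a), or $X=D/(\alpha\delta)$ in case (b).
2. Move from $\pi$ to $\rho_{1/X}$. Use Lemma 5.1 at every state in case (a), and a single stage in case (b).
3. Follow $\rho_x$ from $x=1/X$ to $x=X$, increasing $\ln x$ by $\sqrt{8\delta}$ per stage (less in the last stage).
4. Move from $\rho_X$ to $\pi'$ as in step 2.

*Proof of Theorem 4.2.* The state-action occupancy of $\rho_x$ is the mixture of those of $\pi$ and $\pi'$ with weights $\frac1{1+x}$ and $\frac x{1+x}$. Hence
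$$J(\rho_x)=\frac{J(\pi)+xJ(\pi')}{1+x},$$
which is nondecreasing in $x$.

At each state, either $w_x$ is constant or its log-odds equal $\ln x$ plus a constant. Changing log-odds by $h$ has binary divergence at most $h^2/8$, because that divergence is a Bregman divergence of $\ln(1+e^t)$, whose second derivative is at most $1/4$. By data processing, step 3 satisfies (1). It takes at most $\ln X/\sqrt{2\delta}+1$ stages.

For the two ends, the definition of $w_x$ gives
$$\mathbb E_d\,w_{1/X}\le\frac1X,\qquad\mathbb E_{d'}(1-w_X)\le\frac1X,\qquad\mathbb E_{d^{\rho_X}}(1-w_X)=\frac1{1+X}.\tag{6}$$
At each state, convexity gives
$$D_{\rm KL}(\rho_{1/X}\|\pi)\le w_{1/X}D,\qquad D_{\rm KL}(\pi'\|\rho_X)\le(1-w_X)D.\tag{7}$$

*Case (a).* By (7), Lemma 5.1 applies to steps 2 and 4, which gives the stated number of stages. By (2) and (6), every return in step 2 is within $H/X=\varepsilon/2$ of $J(\pi)$. Likewise, every return in step 4 is within $\varepsilon/2$ of $J(\pi')$. All returns are thus within $\varepsilon/2$ of a nondecreasing reference sequence from $J(\pi)$ to $J(\pi')$, so the run is $\varepsilon$-monotone.

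*Case (b).* By (6) and (7), each of the two jumps has mean divergence at most $D/X=\alpha\delta$ under the occupancy of the team it starts from. By Markov's inequality, (1) fails on a set of measure at most $\alpha$. The returns are nondecreasing throughout.

For an arbitrary improving upgrade, apply the algorithm to each pair $(\hat\pi^{i-1},\hat\pi^i)$ in turn. The nondecreasing sequences concatenate, so the tolerance $\varepsilon$ does not accumulate. ∎

## 6 Conclusion

In the range of Corollary 4.3, a safe upgrade under per-state KL trust regions takes $\Theta(n\log H/\sqrt\delta)$ stages in the worst case. This is consistent with SAT's one-stage inequalities, and it limits every strengthening of them that keeps the same trust region. The factor $n$ comes from simultaneous action and disappears for turn-taking teams. The factor $\log H$ comes from constraining rarely visited states and disappears under a fixed quantile monitor.

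The results are asymptotic, and the exponent $52$ is not optimized. The hard instance revisits states and starts from nearly deterministic agents, so we make no claim about agents whose state is the entire transcript. The matching schedule assumes tabular policies and exact occupancies. Whether it can be implemented efficiently from rollouts remains open.
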